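# The Communication Cost of Momentum in Censored Heavy Ball Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored heavy ball (CHB) method of Chen, Blum and Sadler saves communications in two ways: momentum reduces the number of iterations, and censoring reduces the number of transmissions per iteration. We ask whether the two savings multiply, and show that in the worst case they do not. On quadratic problems with condition number $\kappa$, any tuning that needs $K$ iterations per digit of accuracy forces every worker, however flat its loss, to transmit $\Omega(\kappa/K)$ times per digit. We prove upper and lower bounds on the whole trade-off between iterations and per-worker transmissions, over all step sizes, momenta and thresholds. The bounds agree up to absolute constants for at least half of the $M$ workers, and for all of them when $M$ is bounded. They show that CHB can retain the accelerated $\sqrt\kappa$ rate, and they give the order of the optimal threshold. With an intermediate momentum, CHB can use a factor $\kappa^{1/4}$ fewer transmissions than both optimally tuned heavy ball and optimally tuned censored gradient descent. The cost of momentum arises at the turning points of the iterates, and averaging the threshold over past steps removes it.

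## I. Introduction

In federated learning, a server and $M$ workers cooperate to solve
$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{with}\quad f(\theta)=\sum_{m=1}^M f_m(\theta),\tag{1}$$
where only worker $m$ can evaluate $f_m$. The number of iterations determines the training time, and the number of uplink transmissions determines the drain on each worker's battery.

Chen, Blum and Sadler [1] address both costs with CHB. The server runs Polyak's heavy ball (HB) method [2]. A worker stays silent while the change in its gradient is small compared with the server's latest step. They argue that the smoothing provided by momentum suits censoring, and they leave the choice of the threshold open.

Each ingredient is powerful by itself. On quadratics, momentum cuts the iterations by a factor $\sqrt\kappa$. Without momentum, censoring lets a worker with a nearly linear loss skip almost every iteration. This paper asks whether both gains can be had together, and whether the combination ever beats the better of its two ingredients when all three methods are tuned.

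### A. Prior Art

The analysis in [1] gives a linear rate with $O(\kappa)$ iterations per digit. It also shows that a sufficiently flat worker skips at least half of the iterations. CHB builds on the lazily aggregated gradient (LAG) method [3], which has no momentum and uses a weighted sum of several past steps as its threshold. Richtárik et al. [4] obtained explicit gradient-descent rates for a one-step version of LAG, and questioned whether the additional features of the original rule are useful. These results give neither an accelerated rate nor a lower bound on transmissions.

HB does not accelerate on the full class of smooth strongly convex functions [5]. Quadratics, and the neighborhood of a nondegenerate minimizer, are therefore the natural setting for our question. Stale gradients are known to act like extra momentum [6]. Recently, Gürbüzbalaban et al. [7] proved that any fixed positive delay destroys the acceleration of HB on quadratics. In CHB the delays depend on the trajectory, so the iteration is nonlinear and their spectral analysis does not apply.

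Our lower bounds concern CHB and do not follow from oracle complexity. Gradient sliding [8], for example, evaluates the flatter of two terms only rarely. The closest ideas come from event-triggered control. A threshold proportional to an output causes events to accumulate where that output vanishes [9], and thresholds with memory lengthen the time between events [10]. Trajectories with constant inter-event times are studied in [11]. We use all three ideas.

**Our contributions.** We prove a lower bound on the iterations and on each worker's transmissions that holds for every tuning of CHB. We then give a one-parameter family of tunings that attains it, except for a factor of at most $M/m$ in one term for the worker with the $m$-th largest smoothness constant. To our knowledge, this yields the first accelerated rate for CHB and the first proof that it can beat both of its ingredients by an unbounded factor. Finally, we show that a LAG-type averaged threshold is polynomially better than the one-step threshold once momentum is used.

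**Notation.** The Euclidean norm is $\|\cdot\|$. The letter $C$ denotes an absolute constant that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$.

## II. Censored Heavy Ball Method

A *tuning* consists of a step size $\alpha>0$, a momentum $\beta\in[0,1)$ and a threshold $\varepsilon_1>0$. We put
$$\gamma=1-\beta,\qquad \eta=\alpha/\gamma,\qquad \tau=\sqrt{\varepsilon_1},\qquad v^k=\theta^k-\theta^{k-1}.$$
The points $\theta^{-1}$ and $\theta^0$ are arbitrary, and all workers transmit at iteration $0$. Let $\hat\theta_m^k$ be the last iterate, up to and including iteration $k$, at which worker $m$ transmitted. At iteration $k\ge1$, worker $m$ is silent exactly when
$$\|\nabla f_m(\theta^k)-\nabla f_m(\hat\theta_m^{k-1})\|^2\le\varepsilon_1\|v^k\|^2.\tag{2}$$
The server then sets
$$\theta^{k+1}=\theta^k-\alpha\sum_{m=1}^M\nabla f_m(\hat\theta_m^k)+\beta v^k.\tag{3}$$
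This is Algorithm 1 of [1]. The case $\beta=0$ is censored gradient descent (GD).

Momentum interferes with rule (2) in a simple way. With large $\beta$ the iterates oscillate. At a turning point the step $v^k$ vanishes although $\theta^k$ is not the minimizer, and then every worker whose gradient has changed at all must transmit.

## III. Convergence and Communication Analysis

Fix $M\ge2$, $\mu>0$ and $L_1\ge\dots\ge L_M>0$. Define
$$L=\sum_m L_m,\qquad \kappa=\frac L\mu,\qquad \kappa_m=\frac{ML_m}{\mu},\qquad \underline\kappa_m=\max_{j\ge m}\frac{jL_j}{\mu}.$$

**Assumption 1.** Each $f_m$ is quadratic with Hessian $0\preceq A_m\preceq L_mI$, and $A=\sum_mA_m\succeq\mu I$. The dimension is arbitrary.

**Assumption 2.** $\kappa_M\ge C_0$ for a sufficiently large absolute constant $C_0$.

Assumption 2 restricts only the upper bounds $L_m$, and the actual losses may be flatter. It can always be met by rounding the $L_m$ up, which adds at most $C_0$ to $\kappa$.

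**Definition 1.** A tuning is *convergent* if the iterates tend to the minimizer $\theta^*$ for every problem in Assumption 1 and every initialization. For a given run, let $k_\epsilon$ be the first iteration from which $f(\theta^k)-f(\theta^*)$ stays at most $\epsilon$. Let $N_m(\epsilon)$ count the transmissions of worker $m$ up to $k_\epsilon$. The *iteration cost* and *transmission costs* of the tuning are
$$K=\sup\,\limsup_{\epsilon\to0}\frac{k_\epsilon}{\ln(1/\epsilon)},\qquad S_m=\sup\,\limsup_{\epsilon\to0}\frac{N_m(\epsilon)}{\ln(1/\epsilon)},$$
with suprema over problems and initializations.

The costs are governed by the time scale
$$T=\max\Big\{\frac{1-\beta}{\alpha\mu},\ \frac1{1-\beta}\Big\}.\tag{4}$$
Our first result limits the threshold.

**Lemma 1.** *Under Assumptions 1 and 2, every convergent tuning satisfies $M\tau<3\mu T$ and $\alpha M\tau<4$.*

*Proof:* See Appendix B. ∎

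For instance, the threshold $\varepsilon_1=0.1/(\alpha M)^2$ is used in [1] with $\beta=0.4$. By Lemma 1 it is not convergent when $\beta=0.9$ and $\alpha\mu\le0.01$.

**Theorem 1 (lower bound).** *Under Assumptions 1 and 2, every convergent tuning satisfies*
$$K\gtrsim T\gtrsim\max\{\sqrt\kappa,\ (1-\beta)\kappa\},\qquad S_m\gtrsim\frac\kappa T+\min\{T,\underline\kappa_m\}\quad\text{for all }m.\tag{5}$$
*Problems of dimension at most three suffice.*

*Proof:* See Appendix C. ∎

The term $\kappa/T$ counts turning points and does not depend on the worker. The other term counts the transmissions needed to keep the worker's own high-curvature directions stable.

**Theorem 2 (upper bound).** *There is an absolute constant $c_0>0$ such that, under Assumptions 1 and 2, for every $T\in[\sqrt\kappa,\kappa]$ the tuning*
$$\alpha=\frac1L,\qquad\beta=1-\frac T\kappa,\qquad\varepsilon_1=\Big(\frac{c_0(1-\beta)}{\alpha M}\Big)^2\tag{6}$$
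*is convergent, has time scale $T$, and satisfies*
$$K\lesssim T,\qquad S_m\lesssim\frac\kappa T+\min\{T,\kappa_m\}\quad\text{for all }m.\tag{7}$$
*Moreover:*

*(i) If $\theta^{-1}=\theta^0$, reducing the objective error by a factor $\epsilon\in(0,1)$ costs at most $C\ln(\kappa/\epsilon)$ times the right sides of (7).*

*(ii) Suppose instead that each $f_m$ is only $L_m$-smooth, possibly nonconvex, and that $f$ is twice differentiable at a stationary point $\theta^*$ with $\nabla^2f(\theta^*)\succeq\mu I$. Then all runs started close enough to $\theta^*$ converge to it, and every run converging to it obeys (7).*

*Proof:* See Appendix D. ∎

Since $(m/M)\kappa_m\le\underline\kappa_m\le\kappa_m$, the bounds (5) and (7) have the same order whenever $m\ge M/2$. They have the same order for all workers if $M$ is bounded or the $L_m$ are comparable. Taking $T>\kappa$ does not reduce the order of the bounds in (5), because $\underline\kappa_m\le\kappa$. By Lemma 1, the threshold in (6) cannot be raised by more than a constant factor.

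**Corollary 1.** *Every convergent tuning satisfies*
$$K\cdot S_m\gtrsim\kappa\quad\text{for every worker }m.\tag{8}$$
*If $M\le\kappa$, it also satisfies $\sum_mS_m\gtrsim\sqrt{M\kappa}$.*

*Proof:* Multiplying the bounds in (5) gives (8). Since $\sum_m\underline\kappa_m\ge\kappa$, summing them gives $\sum_mS_m\gtrsim M\kappa/T+\min\{T,\kappa\}\ge\sqrt{M\kappa}$. ∎

Thus, if momentum makes CHB $s$ times faster than GD, each worker pays $\Omega(s)$ transmissions per digit. At the fully accelerated rate, censoring saves at most a constant factor in the worst case.

The next result shows that the one-step threshold is responsible. Let
$$R_k^2=\gamma\sum_{i=0}^ke^{-\gamma(k-i)}\|v^i\|^2.$$
This is a threshold of the type used in [3], and it needs one scalar of memory.

**Theorem 3 (averaged threshold).** *Under Assumptions 1 and 2, replace $\|v^k\|^2$ in (2) by $R_k^2$, and use (6) with $T=\sqrt\kappa$ and $c_0$ small enough. Then $K\lesssim\sqrt\kappa$ and $S_m\lesssim\min\{\sqrt\kappa,\kappa_m\}$.*

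*Proof:* See Appendix E. ∎

## IV. Examples

**A turning point at every second iteration.** Take $f_1=\lambda\theta^2/2$ and $f_2=\nu\theta^2/2$, with $\alpha\lambda=1+\beta$, $0<\nu\le\tau<\lambda$ and $\alpha\nu<1-\beta$. Start from $\theta^{-1}=\theta^0=1$. Then $v^1=-\alpha(\lambda+\nu)$, only worker 1 transmits, and
$$v^2=(1+\beta-\alpha\lambda)v^1=0.$$
Worker 2 must now transmit, and the run restarts from rest at $-(\beta+\alpha\nu)$. Worker 2 therefore transmits in half of the iterations, however small $\nu$ is. The fraction $1/2$ in [1, Lemma 2] cannot be improved even for arbitrarily flat workers.

**Equal smoothness constants.** Here $\underline\kappa_m=\kappa$, so (5) gives $S_m\gtrsim\sqrt\kappa$ for every tuning. Uncensored HB is already optimal up to a constant factor.

**One steep worker and many flat ones.** Let $\kappa_2=\dots=\kappa_M=C_0$ and $\kappa\ge\max\{M,2C_0\}$. Then (5) and (7) match for all workers, and give the orders in Table I.

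*Table I. Costs per digit. The last row lists upper bounds.*

| Method | Iterations | Each flat worker | $\sum_mS_m$ |
|---|---|---|---|
| HB, best tuning | $\sqrt\kappa$ | $\sqrt\kappa$ | $M\sqrt\kappa$ |
| Censored GD, best tuning | $\kappa$ | $1$ | $\kappa$ |
| CHB, $T=\sqrt\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ | $M\sqrt\kappa$ |
| CHB, $T=\sqrt{M\kappa}$ | $\sqrt{M\kappa}$ | $\sqrt{\kappa/M}$ | $\sqrt{M\kappa}$ |
| Averaged threshold | $\sqrt\kappa$ | $1$ | $\sqrt\kappa+M$ |

By Corollary 1, the fourth row has the smallest total, in order, over all tunings of CHB. It uses $1-\beta=\sqrt{M/\kappa}$ and $\varepsilon_1=c_0^2\mu L/M$, so $1-\beta$ is about $\sqrt M$ times larger than in Polyak's tuning. When $M\asymp\sqrt\kappa$, its total is $\kappa^{3/4}$, while HB and censored GD both need order $\kappa$.

## V. Conclusion

Momentum and censoring compete in CHB: the factor gained in iterations reappears as a worst-case transmission cost for every worker. They can still be combined profitably, with an intermediate momentum and a threshold proportional to $(1-\beta)^2$. Averaging the threshold removes the cost caused by turning points.

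The lower bounds use curvatures chosen to resonate with the tuning, and typical data may behave better. The factor between $\underline\kappa_m$ and $\kappa_m$ for the steepest workers remains open.

## Appendix A: A Lemma on Silent Periods

Suppose $g$ workers each have the loss $\theta^\top A\theta/(2g)$ and the others have loss zero. The $g$ workers transmit together, and the run is that of a single worker with Hessian $A$ and threshold $\chi=g\tau$ in place of $\tau$.

Call the period between consecutive transmissions a *hold*. Consider an eigendirection of $A$ with eigenvalue $\lambda$, and let $(x_0,v_0)$ be the position and step at the start of a hold. During the hold,
$$v_i=\beta^iv_0-(1-\beta^i)\eta\lambda x_0,\qquad\Delta_i:=x_i-x_0=\sum_{l=1}^iv_l.\tag{9}$$
In one dimension, the hold ends at the first $n\ge1$ with $\lambda|\Delta_n|>\chi|v_n|$.

**Lemma 2.** *In one dimension, a hold with $(x_0,\beta v_0)\ne(0,0)$ has length at most $5\chi/\lambda+3$.*

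*Proof:* Put $N=\chi/\lambda$ and suppose $|\Delta_i|\le N|v_i|$ for $1\le i\le n$. After a change of sign, (9) shows that $v_i$ is nondecreasing and concave in $i$.

Let $l$ count the indices in $[1,n]$ with $v_i\le0$. If $l\ge2$, then $v_l\ne0$. Otherwise $\Delta_l=0$, which forces $v_1=v_2=0$ and hence $(x_0,\beta v_0)=(0,0)$. Since $l|v_l|\le|\Delta_l|\le N|v_l|$, we obtain $l\le\max\{1,N\}$.

If $n>l$, then $\Delta_{l+1}\ge-Nv_n$, and concavity gives $\sum_{i=l+2}^nv_i\ge(n-l-1)v_n/2$. Therefore $N\ge(n-l-1)/2-N$. In all cases $n\le5N+2$. ∎

## Appendix B: Proof of Lemma 1

Use Appendix A in one dimension with $g=M$ and $\lambda=\mu$, starting at rest from $1$. We show that if either inequality fails, then $|x|$ never decreases from one transmission to the next. All holds are finite by Lemma 2.

Suppose $\chi\ge3\mu T$. Consider a hold of length $n$ with $|v_0|\le V:=\eta\mu|x_0|$, and assume $x_0>0$ by symmetry. By (9), the $v_i$ are nonincreasing and lie in $[-V,V]$.

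If $\Delta_n\ge0$, then $|x_n|\ge x_0$. If $\Delta_n<0$, then $|\Delta_n|\le n|v_n|$, so the transmission at $n$ implies $n>\chi/\mu\ge3/\gamma$. Hence $|v_n|\ge(1-2e^{-3})V\ge0.9V$, and
$$|\Delta_n|>(\chi/\mu)|v_n|\ge2.7\,T\eta\mu x_0\ge2.7x_0.$$
Again $|x_n|\ge x_0$. In both cases $|v_n|\le\eta\mu|x_n|$, so the argument repeats.

Suppose $\alpha\chi\ge4$. Consider a hold with $|v_0|\le F/2$, where $F=\alpha\mu|x_0|$. By (9), $|v_n|\ge F/2$. The transmission at $n$ gives $\alpha\mu|\Delta_n|>4|v_n|$, so
$$\alpha\mu|x_n|\ge4|v_n|-F\ge2|v_n|\ge F.$$
Thus $|x_n|\ge|x_0|$ and $|v_n|\le\alpha\mu|x_n|/2$, and the argument repeats. ∎

## Appendix C: Proof of Theorem 1

### 1) Turning points

We first prove the bounds on $T$ and the bound $S_m\gtrsim\kappa/T$. If $T>\kappa/1000$, the bounds on $T$ are immediate, and $\kappa/T$ is dominated by the term $\min\{T,\underline\kappa_m\}\ge1$ treated in part 2. So assume $T\le\kappa/1000$. Then $\kappa\ge1000$, and Lemma 1 gives $M\tau\le0.003L$.

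We claim that any scalar curvature $\lambda\in[L/32,L/2]$ can be shared among workers so that each share exceeds $\tau$. Let $h$ be minimal with $L_1+\dots+L_h\ge\lambda$, and divide $\lambda$ among workers $1,\dots,h$ in proportion to $L_j$.

- If $h=1$, the share is $\lambda>\tau$.
- If $h\ge2$, then $L_1+\dots+L_h<2\lambda$, so worker $j$ receives more than $L_j/2$. Also $L_h\ge2\tau$, because the $L_j$ below $2\tau$ sum to less than $L/2$.

A worker with scalar curvature above $\tau$ transmits whenever $v^k\ne0$. Its stored gradient is therefore always exact.

With $\lambda=L/2$ and all other losses zero, the run is plain HB. Convergence of HB requires $\alpha\lambda<2(1+\beta)$, so $\alpha L<8$. By (4),
$$T^2\ge\frac1{\alpha\mu}\ge\frac\kappa8,\qquad T\ge\frac{\gamma\kappa}8,\qquad\gamma\le\alpha\mu T\le\frac{\alpha L}{1000}<0.008.$$
This proves the bounds on $T$.

Now let $n=\lceil8/\sqrt{\alpha L}\rceil$, so that $3\le n\le11/\sqrt{\alpha L}$. Define $\lambda$ by
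$$\alpha\lambda=1+\beta-2\sqrt\beta\cos\frac\pi n=(1-\sqrt\beta)^2+4\sqrt\beta\sin^2\frac\pi{2n}.$$
Then $3.9/n^2\le\alpha\lambda\le\gamma^2+\pi^2/n^2$, which places $\lambda$ in $[L/32,L/2]$. In particular $\lambda\ge\mu$. Share $\lambda$ among workers $1,\dots,h$ as above. Give the remaining workers, if any, small positive curvatures with sum $\nu$. Start at rest from $x_0=1$.

While the remaining workers are silent, $y_k=x_k+\nu/\lambda$ satisfies
$$y_{k+1}=(1+\beta-\alpha\lambda)y_k-\beta y_{k-1},\qquad y_{-1}=y_0.$$
The characteristic roots are $\sqrt\beta e^{\pm\mathrm i\pi/n}$. Hence $y_n=-\beta^{n/2}y_0$, and $v_k$ is a nonzero multiple of $\beta^{k/2}\sin(k\pi/n)$.

For $0<k<n$, the ratios $|x_k-x_0|/|v_k|$ are finite and independent of $\nu$. So for small $\nu$ the remaining workers are indeed silent at these iterations. At $k=n$ we have $v_n=0$ and $x_n=-q$, where
$$q=\beta^{n/2}(1+\nu/\lambda)+\nu/\lambda\in[\beta^{n/2},1).$$
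All remaining workers transmit, and the run repeats, scaled by $-q$.

Every worker thus transmits at least once per period, while the objective error is multiplied by $q^2\ge\beta^n$. Therefore
$$S_m\ge\frac1{n\ln(1/\beta)}\gtrsim\frac{\sqrt{\alpha L}}\gamma\gtrsim\frac{\alpha L}\gamma\ge\frac\kappa T.$$

### 2) Slow runs with short holds

Fix $m$, and let $j\ge m$ attain the maximum in $\underline\kappa_m$. Choose $g=\max\{1,\lfloor j/2\rfloor\}$ workers from $1,\dots,j$, including $m$. By Appendix A they can represent any Hessian with spectrum in $[\mu,\Lambda]$, where $\Lambda=gL_j$. Since $j/3\le g\le M/2$, Lemma 1 gives
$$\Lambda/\mu\ge\underline\kappa_m/3\ge C_0/3,\qquad\chi<\tfrac32\mu T,\qquad\alpha\chi<2.\tag{10}$$

We construct a run with iteration cost $\gtrsim T$ in which every hold has length $\lesssim1+T\mu/\Lambda$. This gives $K\gtrsim T$ and $S_m\gtrsim\min\{T,\Lambda/\mu\}$, and completes the proof.

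Fix a small absolute constant $\delta\le1/16$ with $1/\delta$ an integer. Then take $C_0$ large in terms of $\delta$. The constants in the $O(\delta)$ and $O(\sqrt\delta)$ terms below do not depend on $\delta$.

**Case 1: $\eta\mu>\delta\gamma$.** Here $T\le1/(\delta\gamma)$. We have $\alpha\Lambda<4$. This follows from (10) if $\Lambda\le\chi$, and otherwise from convergence of the scalar run with curvature $\Lambda$, which is plain HB. Consequently $\gamma^2<4\mu/(\delta\Lambda)\le1/36$.

Take the scalar curvature $\lambda=\Lambda/4$ and start at rest from $1$. Put $a=\alpha\lambda<1$ and
$$H(x,v)=v^2-axv+ax^2\ge\tfrac34v^2.$$
During a hold, $G_i=v_i^2-ax_0v_i+2ax_0x_i-ax_0^2$ satisfies
$$G_0=H(x_0,v_0),\qquad G_{i+1}-G_i=-\gamma v_i(v_i+v_{i+1}),\qquad H(x_n,v_n)-G_n=a\Delta_n(\Delta_n-v_n).$$

If $\lambda\le\chi$, let $n$ be the length of the hold. Then $|\Delta_n|\ge|v_n|$, and Lemma 2 gives
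$$\gamma n\le8\gamma\chi/\lambda\le48\mu/(\delta\Lambda)\le1/6.$$
If $\lambda>\chi$, the stored gradient is always exact, and we apply the identities to each iteration with $n=1$ and $\Delta_1=v_1$. In both cases, monotonicity of $v_i$ yields
$$H(x_n,v_n)\ge H(x_0,v_0)-2\gamma n\max\{v_0^2,v_n^2\}.$$
Either $H$ increases, or this gives
$$H(x_n,v_n)\ge(1-3\gamma n)H(x_0,v_0)\ge e^{-6\gamma n}H(x_0,v_0).$$

By induction $H$ stays positive, so Lemma 2 applies to every hold and gives the required length. At transmission times $k$ we have $5\max\{x_k^2,x_{k-1}^2\}\ge H\ge ae^{-6\gamma k}$. The iteration cost is therefore at least $1/(6\gamma)\ge\delta T/6$.

**Case 2: $\eta\mu\le\delta\gamma$.** Here $T=1/(\eta\mu)$ and $\eta\chi<3/2$. Let $n_0=\max\{2,\lceil5/(\eta\Lambda)\rceil\}$. Put $n=n_0$ if $\gamma n_0\le\delta$, and $n=n_0/\delta^2$ otherwise. Then either $\gamma n\le\delta$ or $\gamma n\ge1/\delta$, and
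$$n\le\delta^{-2}(2+5T\mu/\Lambda).$$
Part 1 gives $T\gtrsim\sqrt\kappa\ge\sqrt{C_0}$. For large $C_0$ it follows that
$$\eta\mu n\le\delta\min\{1,\gamma n\}.\tag{11}$$

*Case 2a: $\chi\le4\mu n$.* Take the scalar curvature $\mu$ and start at rest from $1$. By (11), $\alpha\chi\le\gamma/2$. If $x_k>0$ and $|v_k|\le4\eta\mu x_k$, then
$$|v_{k+1}|\le(1-\gamma/2)|v_k|+\gamma\eta\mu x_k\le(1-\gamma/4)\,4\eta\mu x_k,$$
and $x_{k+1}\ge(1-4\eta\mu)x_k\ge(1-\gamma/4)x_k$. Both hypotheses persist, so $x_k\ge(1-4/T)^k$. By Lemma 2, holds have length at most $20n+3$.

*Case 2b: $\chi>4\mu n$.* We superpose a slow mode and an oscillating mode that decay at the same rate, so that every hold has length exactly $n$. Put
$$b=\beta^n,\qquad p_i=\frac{\beta^i-b}{1-b},\qquad\bar p=\frac1n\sum_{i=1}^np_i.$$
Identify a two-dimensional eigenspace with $\mathbb C$. Let $\ell=\eta\lambda n$, and suppose $z\notin\{0,1\}$ solves
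$$(z-1)(z-b)+\ell(1-b)\big(z+(1-z)\bar p\big)=0.\tag{12}$$
Set $\omega=1/z-1$, $v_0=1/z$ and $x_0=n(1+\omega\bar p)/(z-1)$. Substitution in (9) gives
$$v_i=1+\omega p_i\quad(0\le i\le n),\qquad(x_n,v_n)=z\,(x_0,v_0).\tag{13}$$
Let $r=1-2\eta\mu n$. Since $1-b\ge\frac12\min\{1,\gamma n\}$, (11) gives $1-r\le4\delta(1-b)$.

*The slow mode.* The number $z=r$ solves (12) for
$$\ell=(1-r)\cdot\frac{r-b}{1-b}\cdot\frac1{r+(1-r)\bar p}\in\Big[\frac{1-r}2,\ 1-r\Big],$$
because $(r-b)/(1-b)\in[1/2,r]$. The corresponding curvature $\lambda'$ lies in $[\mu,2\mu]$. The steps $v_i'$ of this mode are nonincreasing and lie in $[1,1/r]$. Hence
$$s_i=\eta^2\big(\chi^2v_i'^2-\lambda'^2\Delta_i'^2\big)$$
is strictly decreasing. Also $s_n>0$, since $\lambda'\Delta_n'\le2\mu n/r<\chi$.

*The oscillating mode.* We find a second pair $(\ell,z)$ with $|z|=r$.

- Suppose $\gamma n\ge1/\delta$. Then $\bar p\le1/(\gamma n)\le\delta$ and $\sqrt b\le\delta$. The choice $z=-r$ solves (12) with $\ell=2+O(\delta)$, and $|\omega|\le3$.
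- Suppose $\gamma n\le\delta$. Then $1-b\le\delta$ and $b(1-i/n)\le p_i\le1-i/n$, so $\bar p\in[b/4,1/2]$. Choose $\ell=(r^2-b)/((1-b)\bar p)\in[2-16\delta,5]$. The monic quadratic (12) has constant term $r^2$. Its value at $1$ is $\ell(1-b)$, which lies strictly between $(1-r)^2$ and $(1+r)^2$. Its roots are therefore complex conjugates of modulus $r$, and $|1-z|^2=\ell(1-b)\le5\delta$.

In both situations, for small $\delta$,
$$1.99\le\ell\le5,\qquad\lambda=\frac\ell{\eta n}\in[\mu,\Lambda],\qquad|\omega|\max\{\bar p,\sqrt b\}=O(\sqrt\delta).$$

Let $q_i=\eta^2(\lambda^2|\Delta_i|^2-\chi^2|v_i|^2)$. We claim that $q_n>0$ and that $q_i\le q_n$ for $i<n$. Since $p_i$ is nonincreasing, (13) gives $\Delta_n\pm\Delta_i=(n\pm i)(1+O(\sqrt\delta))$. Hence, for $0\le i<n$,
$$\eta^2\lambda^2\big(|\Delta_n|^2-|\Delta_i|^2\big)=\frac{\ell^2}{n^2}\operatorname{Re}\big[(\Delta_n+\Delta_i)\overline{(\Delta_n-\Delta_i)}\big]\ge3.9\Big(1-\frac{i^2}{n^2}\Big).$$
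Recall that $v_n=1$ and $\eta^2\chi^2<9/4$. Taking $i=0$ gives $q_n>0$. For $i\le n/2$ we get $q_n-q_i\ge3.9\cdot\frac34-\frac94>0$. For $i\ge n/2$, convexity gives $p_i\le2\sqrt b\,(1-i/n)$, so
$$1-|v_i|^2\le2|\omega|p_i=O(\sqrt\delta)(1-i/n).$$
Again $q_n-q_i>0$, which proves the claim.

*Superposition.* On $\mathbb R\times\mathbb C$ take the Hessian $\operatorname{diag}(\lambda',\lambda,\lambda)$. Start from the slow mode plus $\rho$ times the oscillating mode, where $\rho^2=s_{n-1}/q_n$. The skip condition at step $i$ reads $\rho^2q_i\le s_i$. It holds for $i<n$ and fails at $i=n$.

By (13), the state at $n$ is the initial state multiplied by $r$ and rotated in $\mathbb C$. Both operations preserve the dynamics and the skip condition. All holds therefore have length $n$, and each multiplies the objective error by $r^2$. The iteration cost is at least $n/(2\ln(1/r))\ge T/8$. ∎

## Appendix D: Proof of Theorem 2

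Under (6), $\gamma=T/\kappa$ and $\alpha M\tau=c_0\gamma$, and (4) equals $T$. With $x^k=\theta^k-\theta^*$, equations (2) and (3) give
$$v^{k+1}=\beta v^k-\alpha Ax^k+\gamma e^k,\qquad\|e^k\|\le c_0\|v^k\|.$$
Work in an orthonormal eigenbasis of $A$. Write $x_k,v_k,e_k$ for one coordinate, and $a\in[1/\kappa,1]$ for its eigenvalue of $\alpha A$. Define
$$r=\min\{\gamma,a/\gamma\}\ge1/T,\qquad u_k=\min\{\sqrt a,a/\gamma\}\,x_k,\qquad w_k^2=u_k^2+v_k^2.$$
Let $W_k^2$ be the sum of $w_k^2$ over the coordinates. Then $\|v^k\|\le W_k$ and $\|x^k\|\le TW_k$. The only property of the errors that we use is
$$\|e^k\|\le2c_0W_k.\tag{14}$$

**Lemma 3.** *For each coordinate and all $k\ge s$,*
$$w_k\le Ce^{-r(k-s)/4}w_s+C\sum_{i=s}^{k-1}\big(\gamma e^{-\gamma(k-i)/4}+re^{-r(k-i)/4}\big)|e_i|.\tag{15}$$

*Proof:* Let $P$ be the error-free map on $(x,v)$. The error $e_i$ adds $\gamma e_i(1,1)$ to the state at time $i+1$. The eigenvalues of $P$ satisfy
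$$z_1z_2=\beta,\qquad z_1+z_2=1+\beta-a,\qquad(1-z_1)(1-z_2)=a,\qquad(z_1-z_2)^2=(\gamma+a)^2-4a.$$
Nonreal eigenvalues have modulus $\sqrt\beta$. Real ones lie in $[0,1-a/(\gamma+a)]$. In either case $|z_1|,|z_2|\le1-r/2$.

Suppose $a\ge\gamma^2/8$. Then $r\ge\gamma/8$ and $w^2\asymp ax^2+v^2$. In this norm $\|P-I\|\lesssim\sqrt a$, and hence $\|P-z_1I\|\lesssim\sqrt a$. We have
$$P^k=z_1^kI+h_k(P-z_1I),\qquad h_k=\sum_{i=0}^{k-1}z_1^iz_2^{k-1-i}.$$
If $\sqrt a\le2\gamma$, use $|h_k|\le k(1-r/2)^{k-1}$. Otherwise $|z_1-z_2|\ge\sqrt a$, and $|h_k|\le2(1-r/2)^k/\sqrt a$. Both give $\|P^k\|\lesssim e^{-rk/4}$, which implies (15).

Suppose $a<\gamma^2/8$. Then $u=rx$, and in the norm $w$ we have $\|P-I\|\lesssim\gamma$. The eigenvalues are real, with
$$z_1-z_2\ge\gamma/\sqrt2,\qquad1-z_2\ge\gamma/2,\qquad1-z_1\le2r.$$
Thus $P^k=z_1^k\Pi+z_2^k(I-\Pi)$, where $\Pi=(P-z_2I)/(z_1-z_2)$ has bounded norm. Finally, $(P-z_2I)(1,1)=(z_1,z_1-1)$ has norm at most $3r$. So $\Pi(1,1)$ has norm $\lesssim r/\gamma$, and (15) follows. ∎

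The second part of the next lemma is the main step. After a transient of order $1/\gamma$, the step can be small only if $W$ has dropped.

**Lemma 4.** *If $c_0$ is small enough, there is an absolute constant $C_1$ such that, for all $s$,*
$$\sum_{k\ge s}W_k^2\le CTW_s^2,\tag{16}$$
$$W_t\le\tfrac52\|v^t\|+\tfrac14W_s\qquad\text{whenever }t\ge s+C_1/\gamma.\tag{17}$$

*Proof:* The kernel in (15) has bounded sum. Young's convolution inequality, summed over the coordinates, gives
$$\sum_{k=s}^tW_k^2\le CTW_s^2+Cc_0^2\sum_{k=s}^{t-1}W_k^2.$$
Absorbing the last term proves (16).

For (17), fix $s<t$. For a sequence $y$ indexed by $[s,t]$ and $0<\sigma\le\gamma/8$, put
$$|y|_\sigma^2=\sigma\sum_{k=s}^te^{-2\sigma(t-k)}y_k^2.$$
Delaying a sequence by $l$ steps multiplies this norm by at most $e^{\sigma l}$, and advancing it multiplies the norm by at most $e^{-\sigma l}$. We use four facts.

- The constant sequence $1$ has norm at most $1$.
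- Causal convolution with $\rho e^{-\rho l/4}$ has norm at most $C$ if $8\sigma\le\rho\le1$.
- The map $y\mapsto(\sum_{i=k+1}^ty_i)_k$ has norm at most $1/\sigma$.
- $|y|_\sigma\le\sqrt{\sigma/\sigma'}\,|y|_{\sigma'}$ for $\sigma'\le\sigma$.

We also note that a coordinate with $r<\gamma$ has $u=rx$ and satisfies
$$v_{k+1}=\beta v_k-\gamma u_k+\gamma e_k,\qquad u_{k+1}=u_k+rv_{k+1}.\tag{18}$$

*Step 1.* Let $\Phi=\sup_{0<\sigma\le\gamma/8}|W|_\sigma$, which is finite. We show that
$$\Phi\le C(W_s+W_t).\tag{19}$$
We estimate the slow coordinates backward from $t$ and the fast ones forward from $s$. Fix $\sigma$, and let $\xi<1$ be a small absolute constant.

If $r<\xi\sigma$, solve the first equation of (18) forward and the second backward. This gives
$$|v|_\sigma\le|v_s|+C|u|_\sigma+C|e|_\sigma,\qquad|u|_\sigma\le|u_t|+\xi|v|_\sigma.$$
Fix $\xi$ with $C\xi\le1/2$. Then $|w|_\sigma\le C(w_s+w_t+|e|_\sigma)$.

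If $r\ge\xi\sigma$, put $\sigma'=\xi\sigma/8$. By (15),
$$|w|_\sigma\le C|w|_{\sigma'}\le C(w_s+|e|_{\sigma'}).$$

Summing squares over the coordinates and using (14), we obtain $|W|_\sigma\le C(W_s+W_t)+Cc_0\Phi$. Taking the supremum over $\sigma$ proves (19) for small $c_0$.

*Step 2.* Let $\zeta<1$ be another small constant. If $r\ge\zeta\gamma$, then (15) and the Cauchy–Schwarz inequality give
$$w_t\le Ce^{-\zeta\gamma(t-s)/4}w_s+C\zeta^{-1/2}|e|_{\zeta\gamma/8}.$$
If $r<\zeta\gamma$, then by (18) the sum $y_k=u_k+v_k$ satisfies $y_{k+1}=\beta y_k+rv_{k+1}+\gamma e_k$. Hence
$$w_t\le2|v_t|+|y_t|\le2|v_t|+2\beta^{t-s}w_s+C\zeta|v|_{\gamma/8}+C|e|_{\gamma/8}.$$
Combining the coordinates by Minkowski's inequality,
$$W_t\le2\|v^t\|+Ce^{-\zeta\gamma(t-s)/4}W_s+C(\zeta+c_0\zeta^{-1/2})\Phi.$$
Insert (19). Choose $\zeta$ small, then $c_0$ small, then $C_1$ large. The result is $W_t\le2\|v^t\|+(W_s+W_t)/5$, which is (17). ∎

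*Counting iterations and transmissions.* If some $W_s=0$, the run stays at $\theta^*$ by (16), and the count stops there. Divide the run into epochs. An epoch starting at $s$ ends just before the first $s'>s$ with $W_{s'}\le W_s/2$. By (16) and the Cauchy–Schwarz inequality,
$$s'-s\le CT,\qquad\sum_{k=s}^{s'-1}\|v^k\|\le CTW_s.\tag{20}$$

For $s+C_1/\gamma\le k<s'$, (17) gives $\|v^k\|\ge W_s/10$. If $k'<k$ are consecutive transmissions of worker $m$ in this range, then
$$\tau W_s/10<L_m\sum_{i=k'+1}^k\|v^i\|.$$
By (20), the number of its transmissions in the epoch is at most
$$\frac{C_1}\gamma+2+\frac{CTL_m}\tau\lesssim\frac\kappa T+\kappa_m.$$
It is also at most $s'-s\lesssim T$.

After $l$ epochs, (16) shows that all later iterates satisfy
$$f(\theta^k)-f(\theta^*)\le\tfrac12LT^2W_k^2\le CLT^34^{-l}W_0^2.$$
This proves convergence and (7). For a start at rest, $LW_0^2\le2(f(\theta^0)-f(\theta^*))$, which proves (i).

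For (ii), take $A=\nabla^2f(\theta^*)$. The Taylor remainder of $\nabla f$ adds $o(\|x^k\|)$ to $e^k$. Since $\|x^k\|\le TW_k$, (14) holds in a neighborhood of $\theta^*$. The finite-horizon form of (16) gives $W_t\le C\sqrt T\,W_0$ as long as the earlier iterates lie in that neighborhood. By induction, a run started close enough never leaves it, and converges by (16). The counting argument uses only (14) and the $L_m$-smoothness of $f_m$, so it applies to the tail of any run converging to $\theta^*$. ∎

## Appendix E: Proof of Theorem 3

Here $\gamma=\kappa^{-1/2}$, every coordinate has $r=\gamma$, and $\|e^k\|\le c_0R_k$. Lemma 3 holds for arbitrary errors. With Minkowski's inequality it gives, for an absolute constant $C_2\ge1$,
$$W_k\le C_2e^{-\gamma k/4}W_0+C_2c_0\gamma\sum_{i<k}e^{-\gamma(k-i)/4}R_i.$$
Let $B=2C_2W_0$. If $W_i\le Be^{-\gamma i/8}$ for all $i<k$, then $R_i\le CBe^{-\gamma i/8}$ for these $i$. Hence $W_k\le(1/2+Cc_0)Be^{-\gamma k/8}$. For small $c_0$, induction gives $W_k\le Be^{-\gamma k/8}$ for all $k$. Thus $K\lesssim\sqrt\kappa$, and so $S_m\lesssim\sqrt\kappa$.

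Put $Z_k=\sum_{i\le k}e^{\gamma i}\|v^i\|^2$, so that $R_k^2=\gamma e^{-\gamma k}Z_k$. We may assume $Z_1>0$, since otherwise the run starts at rest at $\theta^*$. Let $1\le k'<k$ be consecutive transmissions of worker $m$, and let $n=k-k'$. If $\gamma n\le1$, then
$$\tau^2\gamma e^{-\gamma k}Z_k<L_m^2\,n\sum_{i=k'+1}^k\|v^i\|^2\le3L_m^2\,n\,e^{-\gamma k}(Z_k-Z_{k'}).$$
Since $\gamma\tau/L_m=c_0/\kappa_m$, this gives $\gamma n\ln(Z_k/Z_{k'})\gtrsim\kappa_m^{-2}$. By the inequality of arithmetic and geometric means,
$$\gamma n+\ln(Z_k/Z_{k'})\gtrsim1/\kappa_m.$$
The same bound is immediate if $\gamma n>1$.

Each transmission therefore raises $\gamma k+\ln Z_k$ by $\gtrsim1/\kappa_m$. The steps are bounded, so this quantity is at most $2\gamma k$ plus a constant depending on the run. Hence $S_m\lesssim\kappa_m\gamma K\lesssim\kappa_m$. ∎

## References

[1] Y. Chen, R. S. Blum, and B. M. Sadler, "Communication-efficient federated learning using censored heavy ball descent," arXiv:2209.11944, 2022.

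[2] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, no. 5, 1964.

[3] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Advances in Neural Information Processing Systems*, 2018.

[4] P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov, "3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation," arXiv:2202.00998, 2022.

[5] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[6] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," arXiv:1605.09774, 2016.

[7] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

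[8] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Computational Optimization and Applications*, vol. 82, 2022.

[9] M. C. F. Donkers and W. P. M. H. Heemels, "Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering," *IEEE Transactions on Automatic Control*, vol. 57, no. 6, 2012.

[10] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Transactions on Automatic Control*, vol. 60, no. 7, 2015.

[11] A. Rajan and P. Tallapragada, "Asymptotic behavior of inter-event times in planar systems under event-triggered control." Available: https://cps.iisc.ac.in/~pavant/files/papers/J18.pdf
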